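# A Sharp Singular Value Threshold for the Identifiability of Gaussian Chain Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian chain graph can be identified locally when its undirected part is sparse and its coefficient matrix has low rank. We ask how far from low rank the coefficient matrix may be. For graphs on $p$ nodes whose directed edges have weights of order $1/p$, there is a sharp threshold. A bound of order $o(1/k)$ on the $k$-th singular value identifies the coefficient matrix globally as $p\to\infty$, whereas a bound $c/k$ fails for every $c>0$. The largest squared Frobenius distance between two observationally equivalent coefficient matrices has exact order $(\log p)^{-1/2}$ on a nuclear norm ball, and $p^{-(1-q)(2-q)/2}$ on a Schatten-$q$ ball with $q<1$. We also give a polynomial-time algorithm that attains these limits. Below the threshold, it is uniformly consistent from $n$ observations when $p\to\infty$ and $p/n\to0$. No faithfulness, transversality or minimum edge strength is assumed.

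## 1 Introduction

Chain graphs describe systems in which some relations are symmetric and others are causal. Under the Andersson–Madigan–Perlman interpretation [2], a Gaussian chain graph is a linear structural equation model. Its coefficient matrix $B$ carries the directed edges, and its noise precision matrix $\Omega$ carries the undirected ones. Every Gaussian distribution has such a representation for every ordering of the nodes, so $B$ cannot be learned without further structure.

Two kinds of structure are relevant here. The first restricts the noise. A directed acyclic graph (DAG) is identifiable if its noise variances are equal [4, 13], or are known to an accuracy fixed by the gap between the scores of competing graphs [11]. Wang and Bhattacharyya [17] give related determinant conditions for chain graphs.

The second restricts the rank. Zhao, Zhang and Wang [18] write the precision matrix as $\Omega+L$, where $L$ has low rank if $B$ does. Under a transversality condition from [3], they prove local identifiability. Under a further irrepresentability condition, they recover the graph for fixed $p$ by first estimating $\Omega$ and then comparing conditional variances with it. Fang, Qiao and Wang [7] extend this approach to time series. Both theories require exactly low rank. Nuclear norm penalties on $B$ have been studied empirically [8], but we know of no result on what approximate low rank identifies.

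This is not a small perturbation of the exact problem. Suppose that there are of order $p^2$ directed edges, each with weight of order $1/p$. A wrong ordering can change $B$ by a constant in Frobenius norm while changing each noise variance by only $O(1/p)$. That is also the size of the entries of $L$, so an entrywise approximate separation of $\Omega$ from $L$ does not reveal the ordering.

In this paper, we determine how fast the singular values of $B$ must decay for $B$ to be identified. The threshold is $1/k$, and we find the exact order of the remaining ambiguity on every Schatten ball. We then give a polynomial-time estimator with a finite-sample guarantee. Unlike those of [7, 18], our identifiability statements are global and uniform in $p$. They concern recovery in Frobenius norm, because our lower bounds rule out exact recovery in these classes.

Several ideas come from earlier work. Replacing incoherence by an entrywise bound, and measuring the resulting lack of identifiability, follows Agarwal, Negahban and Wainwright [1]. Estimating the noise before the ordering follows [18]. Submodularity of the log-determinant is used for chain graphs in [17], and the associated polytope is studied in [12]. The special role of $1/k$ is classical in the theory of Volterra operators [9], and the determinant argument in Lemma 2 is of the kind used in [9, 10].

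Section 2 sets up the model. Section 3 states the identifiability results and the algorithm, and Section 4 gives its error bounds. Section 5 constructs the examples behind the lower bounds, and Section 6 concludes. The proofs follow in the Appendix and the Supplement.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, and $\|A\|_{S_q}^q=\sum_k s_k(A)^q$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\max}$. The submatrix with rows $S$ and columns $S'$ is $A_{SS'}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model class, but never on $p$, $n$ or the quantity $\mu$ defined below.

## 2 Chain graph model

Let $x\in\mathbb R^p$ satisfy $x=Bx+\epsilon$, where $\epsilon\sim N(0,\Omega^{-1})$, $B=(\beta_{ij})$ and $\Omega=(\omega_{ij})\succ0$. The graph has an edge $j\to i$ when $\beta_{ij}\ne0$, and an edge $i-j$ when $i\neq j$ and $\omega_{ij}\ne0$. Its *chain components* are the connected components of its undirected part.

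Following [18], we call $(\Omega,B)$ *CG-feasible* if the chain components can be ordered so that $B$ is block lower triangular with zero diagonal blocks. A DAG is the case of diagonal $\Omega$. The precision matrix of $x$ is
$$
\Theta=(I-B)^\top\Omega(I-B)=\Omega+L,\qquad L=B^\top\Omega B-B^\top\Omega-\Omega B. \tag{1}
$$

We measure the effective rank of a matrix $A$ at resolution $t>0$ by
$$
r_A(t)=\log\det(I+t^{-2}A^\top A)=\sum_k\log\{1+s_k(A)^2/t^2\}.
$$
Termwise comparison gives, for $0<q\le2$,
$$
(\log2)\sum_k\min\{1,s_k(A)^2/t^2\}\ \le\ r_A(t)\ \le\ \frac2q\,t^{-q}\|A\|_{S_q}^q. \tag{2}
$$

## 3 Proposed method

### 3.1 Identifiability of $B$

Fix $\kappa\ge2$ and an integer $d\ge0$. Let $\mathcal Q_p(\mu)$ be the set of CG-feasible pairs on $p$ nodes that satisfy two assumptions.

**Assumption 1.** The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, each node has at most $d$ undirected neighbors, and $\|B\|_F\le\kappa$.

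**Assumption 2.** $\|L\|_{\max}\le\mu$.

The noise variances are unknown and may differ. The chain components may have any size, and the directed edges may be dense. Assumption 2 says that the directed part is spread out. Given Assumption 1, it holds with $\mu\asymp1/p$ whenever $\|B\|_{\max}\lesssim1/p$.

Two members of $\mathcal Q_p(\mu)$ with the same $\Theta$ satisfy $\|\Omega-\Omega'\|_{\max}\le2\mu$ by (1), so the difficulty lies with $B$. For a class of matrices $\mathcal B$, define
$$
D_p(\mu,\mathcal B)=\sup\|B-B'\|_F^2,
$$
where the supremum is over $(\Omega,B),(\Omega',B')\in\mathcal Q_p(\mu)$ with the same $\Theta$ and with $B,B'\in\mathcal B$. For a positive sequence $a=(a_k)$ and constants $q,R>0$, we consider
$$
\mathcal B(a)=\{B:s_k(B)\le a_k\text{ for all }k\},\qquad \mathcal B_q(R)=\{B:\|B\|_{S_q}^q\le R\}.
$$

**Theorem 1.**

*(i) If $ka_k\to0$, then $\sup_pD_p(\mu,\mathcal B(a))\to0$ as $\mu\to0$.*

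*(ii) If $\inf_kka_k>0$, then there is $c>0$ such that $D_p(\mu,\mathcal B(a))\ge c$ whenever $\mu\le1/3$ and $p\ge30/\mu$.*

In particular, a bound $s_k(B)\le Rk^{-\alpha}$ identifies $B$ asymptotically if and only if $\alpha>1$. Summability is not needed, since $a_k=1/\{k\log(k+1)\}$ falls under (i).

To state the exact rates, put
$$
\psi_q(\mu)=\begin{cases}\mu^{(1-q)(2-q)/2},&0<q<1,\\ \{\log(1/\mu)\}^{-1/2},&q=1,\\ 1,&q>1.\end{cases}
$$

**Theorem 2.** *Fix $q,R>0$. For all sufficiently small $\mu$ and all $p\ge30/\mu$,*
$$
D_p(\mu,\mathcal B_q(R))\asymp\psi_q(\mu).
$$
*The upper bound holds for every $p$, and the lower bound is attained by DAGs.*

The failure above the threshold is not confined to special models, as the next consequence of classical triangular truncation bounds shows.

**Proposition 1.** *Let $(\Omega,B)\in\mathcal Q_p(\mu)$ be a DAG. For any ordering $\pi$ of the nodes, let $(\Omega^\pi,B^\pi)$ be the DAG model with that ordering and the same $\Theta$. Then, for all $k$ and $1<q<\infty$,*
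$$
s_k(B^\pi)\le\frac{C\|B\|_*}{k},\qquad \|B^\pi\|_{S_q}\le C_q\|B\|_{S_q},\qquad\|\Theta-\Omega^\pi\|_{\max}\le\mu+Cp\mu^2 .
$$

**Remark 1 (The roles of $B$ and $L$).** Suppose that $\mu\asymp1/p$ and $\|B\|_*\lesssim1$ in Proposition 1. Then every ordering produces singular values of order at most $1/k$. Moreover, $L^\pi=\Theta-\Omega^\pi$ differs from $L$ by a diagonal matrix with entries $O(1/p)$, so $\|L^\pi\|_*\lesssim1$ for every $\pi$. Thus a bounded nuclear norm of $L$ excludes no ordering, whereas a bounded nuclear norm of $B$ identifies $B$ asymptotically.

### 3.2 Learning algorithm

The inputs are a symmetric estimate $\widehat\Theta$, a threshold $\lambda>0$ and a finite set $\mathcal T$ of resolutions.

**Undirected edges.** Obtain $\widehat\Omega$ from $\widehat\Theta$ by setting to zero the off-diagonal entries of magnitude at most $\lambda$. The connected components of its graph are the estimated chain components.

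**Denoising.** Let $\widetilde H=\widehat\Omega^{-1/2}\widehat\Theta\widehat\Omega^{-1/2}$. For each $t\in\mathcal T$, obtain $H_t$ by replacing every eigenvalue of $\widetilde H$ in $[1-4t,1+4t]$ by $1$.

**Orderings.** For a union $S$ of estimated components, let $f_t(S)=\log\det(H_t)_{SS}$, with $f_t(\emptyset)=0$. This function is submodular by the Hadamard–Fischer inequality.

Given an ordering $\pi$ of the components, order the nodes within each component by index. Write $H_t=G^\top G$, where $G=G_{t,\pi}$ is lower triangular in this ordering and has positive diagonal. Put
$$
y_{t,\pi}(S)=2\sum_{i\in S}\log G_{ii}.
$$
This additive function agrees with $f_t$ on the final segments of $\pi$. It is therefore the greedy vector of $f_t$ for the reversed ordering.

Edmonds' theorem [6] states that, for a submodular $f$ with $f(\emptyset)=0$, some convex combination of greedy vectors has negative coordinates summing to $\min f$. Schrijver's algorithm [15] finds such a combination with polynomially many arithmetic operations and evaluations of $f$. We use it to obtain weights $w_{t,\pi}\ge0$, with $\sum_\pi w_{t,\pi}=1$, such that
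$$
\sum_\pi w_{t,\pi}\,y_{t,\pi}(S)\ge\min f_t\quad\text{for every union }S\text{ of components}. \tag{3}
$$

**Directed edges.** For each $(t,\pi)$ of positive weight, let $G^{\rm off}_{t,\pi}$ be $G_{t,\pi}$ with its within-component blocks set to zero, and put
$$
B_{t,\pi}=-\widehat\Omega^{-1/2}G^{\rm off}_{t,\pi}\widehat\Omega^{1/2},\qquad \bar B=\frac1{|\mathcal T|}\sum_{t,\pi}w_{t,\pi}B_{t,\pi}.
$$
The estimate $\widehat B$ is the candidate $B_{t,\pi}$ closest to $\bar B$ in Frobenius norm. All ties are broken by a fixed rule.

The pair $(\widehat\Omega,\widehat B)$ is CG-feasible by construction. The numbers of matrix decompositions and scalar operations are polynomial in $p$ and $|\mathcal T|$, with an absolute exponent. Condition (3) controls all cuts at once, which avoids accumulating an error at each position of the ordering.

## 4 Asymptotic theory

All our upper bounds follow from one deterministic inequality. Set
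$$
C_0=6\kappa(1+\kappa)^2(d+1),\qquad c_0=\tfrac1{10}e^{-1-4\kappa^4}.
$$
These constants have not been optimized.

**Theorem 3.** *Let $(\Omega,B)\in\mathcal Q_p(\mu)$, let $\lambda\ge\mu+\|\widehat\Theta-\Theta\|_2$, and let $\mathcal T\subset[C_0\lambda,c_0]$ be finite and nonempty. Then $\widehat\Omega$ and all $H_t$ are positive definite, $\widehat\Omega$ has no false edges, and $\|\widehat\Omega-\Omega\|_{\max}\le2\lambda$. Moreover, for every $\eta>0$,*
$$
\|\widehat B-B\|_F^2\le C\{1+r_B(\eta)\}\Big\{\eta^2+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}t\,r_B(t)\Big\}, \tag{4}
$$
*where $C$ depends only on $\kappa$ and $d$.*

The quantity $t\,r_B(t)$ explains the threshold. For an infinite sequence of singular values $c/k$, it tends to $\pi c$ as $t\to0$. For a sequence of order $o(1/k)$, it tends to zero.

Now let $x_1,\dots,x_n$ be independent observations, and take $\widehat\Theta=(n^{-1}\sum_ix_ix_i^\top)^{-1}$. For the nuclear norm ball, we use
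$$
\mathcal T=\{2^jC_0\lambda:j=0,1,\dots\}\cap(0,c_0].
$$
For the other classes, we use $\mathcal T=\{C_0\lambda\}$.

**Theorem 4.** *There is $C_1=C_1(\kappa)$ such that the following holds when $\lambda=\mu+C_1\sqrt{p/n}$ is sufficiently small. For each $(\Omega,B)\in\mathcal Q_p(\mu)$, with probability at least $1-2e^{-p/2}$:*

*(i) if $B\in\mathcal B(a)$ and $ka_k\to0$, then $\|\widehat B-B\|_F^2\le\delta(\lambda)$, where $\delta$ depends only on $(a,\kappa,d)$ and $\delta(\lambda)\to0$ as $\lambda\to0$;*

*(ii) if $B\in\mathcal B_q(R)$ and $q\le1$, then $\|\widehat B-B\|_F^2\lesssim\psi_q(\lambda)$.*

*Conversely, let $\mu$ be sufficiently small and $p\ge30/\mu$. For every $n$ and every estimator, there is a model in the class of (ii) at which the squared error is at least $c\psi_q(\mu)$ with probability at least $1/2$.*

In particular, take $\mu=b/p$ with $b\ge30$, and $n\ge p^{1+\gamma}$ with $\gamma>0$ fixed. Then $(\log p)^{-1/2}$ is the minimax rate in probability on the nuclear norm ball, and the algorithm attains it. For $q<1$, the algorithm is rate optimal once $n\ge p/\mu^2$.

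**Remark 2 (Graph recovery).** Every undirected edge with $|\omega_{ij}|>2\lambda$ is recovered. If all nonzero $|\beta_{ij}|$ are at least $b/p$, then thresholding $\widehat B$ at $b/(2p)$ misclassifies at most $4b^{-2}p^2\|\widehat B-B\|_F^2$ ordered pairs. In the cases covered by Theorem 4, this is $o(p^2)$ as $\lambda\to0$.

**Remark 3 (Exact low rank).** If $\operatorname{rank}(B)\le K$, then (4) with $\mathcal T=\{C_0\lambda\}$ and $\eta^2=\lambda$ gives $\|\widehat B-B\|_F^2\lesssim K^2\lambda\log^2(1/\lambda)$. Both $p$ and $K$ may grow, and no eigenvalue gap is needed.

## 5 Examples

**Example 1 (A reversible chain of groups).** Let $V_1,\dots,V_m$ be disjoint sets of nodes with sizes $h_1,\dots,h_m$, and let $u_j=h_j^{-1/2}\mathbf 1_{V_j}$. Fix $0<\theta\le1/4$, and put $\rho=\theta^2/(1-\theta^2)$.

Number the nodes of $V_1$ as $1,\dots,h_1$, and set
$$
x_i=b_i\sum_{l<i}x_l+\epsilon_i,\qquad b_i=\frac{\rho}{h_1+(i-1)\rho},\qquad\operatorname{Var}(\epsilon_i)=1+b_i .
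$$
These are the successive regressions of a Gaussian vector with covariance $I+(\rho/h_1)\mathbf 1\mathbf 1^\top$. For $i\in V_{j+1}$, set
$$
x_i=\theta h_{j+1}^{-1/2}\,u_j^\top x+\epsilon_i .
$$
All remaining nodes are isolated. The noises are independent and have unit variance outside $V_1$.

The scores $z_j=u_j^\top x$ satisfy $z_{j+1}=\theta z_j+u_{j+1}^\top\epsilon$ and $\operatorname{Var}(z_1)=1/(1-\theta^2)$. Hence
$$
\operatorname{Cov}(z_j,z_l)=\theta^{|j-l|}/(1-\theta^2).
$$
The projection of $x$ orthogonal to $u_1,\dots,u_m$ is standard Gaussian and independent of the scores. The same construction run from $V_m$ back to $V_1$ therefore gives the same distribution, with every edge between groups reversed.

**Proposition 2.** *Suppose that $3\le m\le\min(1/\theta,1/\mu)$ and $p\ge30/\mu$. The group sizes can be chosen so that both models of Example 1 lie in $\mathcal Q_p(\mu)$ and $\|B-B'\|_F^2\ge m\theta^2$. Each coefficient matrix is then a sum $B_0+B_1$, where $B_1$ has $m-1$ nonzero singular values, all equal to $\theta$, and*
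$$
s_k(B_0)\le2\theta^2/k,\qquad\operatorname{rank}(B_0)\le8\theta^2/\mu .
$$

**Example 2 (Hubs).** Take $m=3$, $h_1=h_3=1$, $h_2=p-2$ and $\theta=1/4$ in Example 1. The two DAGs have coefficient matrices of rank two, share a distribution, and disagree on the direction of every edge. Thus Assumption 2 cannot be dropped, even for bounded rank.

## 6 Conclusion

When the directed part of a Gaussian chain graph is spread out, approximate low rank identifies it up to a sharp threshold at $s_k(B)\asymp1/k$. The nuclear norm is the only Schatten norm, $q\ge1$, whose balls give identification, and it does so at a logarithmic rate. A polynomial-time estimator attains the limits imposed by identifiability. We have not determined the optimal dependence on $n$ outside the ranges stated after Theorem 4.

## Appendix: Proof of theorems

**Proof of Theorem 3.** Constants in this proof depend only on $\kappa$ and $d$.

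*Step 1: reduction to unit noise.* By (1), $|\widehat\Theta_{ij}-\omega_{ij}|\le\lambda$ for all $i,j$. Thus $\widehat\Omega$ has no false edges and $\|\widehat\Omega-\Omega\|_{\max}\le2\lambda$. The degree bound gives $\|\widehat\Omega-\Omega\|_2\le2(d+1)\lambda$. Since $C_0\lambda\le1$, the eigenvalues of $\widehat\Omega$ lie in $[1/(2\kappa),2\kappa]$.

The estimated components refine the true ones. Order them compatibly with a true causal ordering, and call this the *reference ordering*. Define
$$
N=\widehat\Omega^{1/2}B\widehat\Omega^{-1/2},\qquad G_*=I-N,\qquad H_*=G_*^\top G_* .
$$
In the reference ordering, $N$ is block lower triangular with zero diagonal blocks. Since $s_k(N)\le2\kappa s_k(B)$, we have $\|N\|_F\le2\kappa^2$ and $r_N\le4\kappa^2r_B$. By Lemma 1, the eigenvalues of $H_*$ lie in $[10c_0,C]$. Also,
$$
\widetilde H-H_*=\widehat\Omega^{-1/2}\big\{\widehat\Theta-\Theta+(I-B)^\top(\Omega-\widehat\Omega)(I-B)\big\}\widehat\Omega^{-1/2},
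$$
so $\|\widetilde H-H_*\|_2\le C_0\lambda$.

Fix $t\in\mathcal T$, and put $E=H_*-H_t$. Then $\|E\|_2\le5t$, and the eigenvalues of $H_t$ lie in $[5c_0,C]$.

*Step 2: denoising nearly preserves every principal minor.* Split the singular value decomposition of $N$ as $N_1+N_2$, where $N_1$ contains the singular values greater than $t$. Let $\ell=\operatorname{rank}(N_1)$. By (2),
$$
\ell+t^{-2}\|N_2\|_F^2\le Cr_B(t).
$$
Put $M_j=N_j^\top N_j-N_j-N_j^\top$. Since $N_1^\top N_2=0$, we have $H_*=I+M_1+M_2$. Here $\operatorname{rank}(M_1)\le2\ell$, $\|M_2\|_2\le3t$ and $\|M_2\|_F\le3\|N_2\|_F$.

It follows that $\|\widetilde H-I-M_1\|_2\le4t$. By Weyl's inequality, at most $2\ell$ singular values of $\widetilde H-I$ exceed $4t$, so $\operatorname{rank}(H_t-I)\le2\ell$. Thus $E-M_2=I+M_1-H_t$ has rank at most $4\ell$ and spectral norm at most $8t$. Together with Lemma 2, this gives
$$
\|E\|_F^2\le Ct^2r_B(t),\qquad \sum_i|E_{ii}|\le32\ell t+\|N_2\|_F^2+2\sum_i|(N_2)_{ii}|\le Ct\,r_B(t). \tag{5}
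$$

For a set of nodes $S$, write $X=(H_*)_{SS}$ and $Y=(H_t)_{SS}$. Concavity of the log-determinant gives
$$
\operatorname{tr}(X^{-1}E_{SS})\le\log\det X-\log\det Y\le\operatorname{tr}(Y^{-1}E_{SS}).
$$
The two ends differ by $\operatorname{tr}(Y^{-1}E_{SS}X^{-1}E_{SS})\le C\|E\|_F^2$. Since $Y^{-1}-I$ has rank at most $2\ell$ and bounded spectral norm,
$$
|\operatorname{tr}(Y^{-1}E_{SS})|\le\sum_i|E_{ii}|+C\ell t.
$$
Hence $|\log\det X-\log\det Y|\le\varepsilon_t:=Ct\,r_B(t)$, uniformly in $S$.

Now $X=(G_*)_{SS}^\top(G_*)_{SS}+N_{S^cS}^\top N_{S^cS}$, and $\det(G_*)_{SS}=1$. Thus $\det X\ge1$, with equality if $N_{S^cS}=0$. We conclude that
$$
\min f_t\ge-\varepsilon_t,\qquad f_t(S)\le\varepsilon_t\ \text{ for each final segment }S\text{ of the reference ordering}. \tag{6}
$$

*Step 3: little weight crosses a true cut backwards.* Let $G=G_{t,\pi}$, let $S$ be a union of estimated components, and put $Z=G_{S^cS}Y^{-1/2}$. We have $Y=G_{SS}^\top G_{SS}+G_{S^cS}^\top G_{S^cS}$ and $\det G_{SS}=\prod_{i\in S}G_{ii}$. Therefore
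$$
f_t(S)-y_{t,\pi}(S)=-\log\det(I-Z^\top Z)\ge\|Z\|_F^2\ge c\|G_{S^cS}\|_F^2 .
$$
Averaging over $\pi$ and using (3) and (6), we obtain, for each final segment $S$ of the reference ordering,
$$
\sum_\pi w_{t,\pi}\|(G_{t,\pi})_{S^cS}\|_F^2\le C\varepsilon_t. \tag{7}
$$

*Step 4: from cuts to coefficients.* Apply Lemma 3 to $N$ in the reference ordering. It gives $J\le C\{1+r_B(\eta)\}$ consecutive layers such that the within-layer part $N_0$ of $N$ satisfies $\|N_0\|_F^2\le J\eta^2$.

Let $U=U_{t,\pi}$ retain the entries $G_{ij}$ for which the layer of $i$ precedes the layer of $j$. Each such entry crosses one of the $J-1$ cuts between layers. Hence (7) yields
$$
\sum_\pi w_{t,\pi}\|U_{t,\pi}\|_F^2\le CJ\varepsilon_t. \tag{8}
$$
We claim that
$$
\|G-G_*\|_F\le C(\|U\|_F+\|N_0\|_F+\|E\|_F). \tag{9}
$$

Order the nodes first by layer, and within each layer according to $\pi$. Both $T=G-U$ and $T_*=G_*+N_0$ are lower triangular with positive diagonal in this ordering.

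Suppose first that $\|U\|_F+\|N_0\|_F\le\sqrt{c_0}$. By Step 1, the singular values of $T$ and $T_*$ lie in $[\sqrt{c_0},C]$. Since $G^\top G-G_*^\top G_*=-E$,
$$
\|T^\top T-T_*^\top T_*\|_F\le C(\|U\|_F+\|N_0\|_F+\|E\|_F).
$$
Lemma 4 and the triangle inequality now give (9).

In the other case, it suffices to show that $\|G-G_*\|_F\le C$. By (5) and (2) with $q=2$, we have $\|E\|_F\le C$, and so $\|H_t-I\|_F\le C$. Lemma 4, applied to $G$ and $I$ in the ordering $\pi$, gives $\|G-I\|_F\le C$. As $\|G_*-I\|_F\le2\kappa^2$, the claim follows.

*Step 5: conclusion.* Setting the within-component blocks of $G_*$ to zero leaves $-N$. Hence $\|B_{t,\pi}-B\|_F\le2\kappa\|G_{t,\pi}-G_*\|_F$. By (5), (8) and (9),
$$
\sum_\pi w_{t,\pi}\|B_{t,\pi}-B\|_F^2\le CJ\{\eta^2+t\,r_B(t)\}.
$$
Let $\mathbb E$ denote averaging with the weights $w_{t,\pi}/|\mathcal T|$. By the choice of $\widehat B$,
$$
\|\widehat B-B\|_F^2\le2\mathbb E\|B_{t,\pi}-\bar B\|_F^2+2\|\bar B-B\|_F^2=2\mathbb E\|B_{t,\pi}-B\|_F^2 .
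$$
This proves (4). ∎

**Proof of the upper bounds in Theorems 1, 2 and 4.** We first evaluate (4) for small $\lambda$, with the sets $\mathcal T$ of Section 4.

Suppose that $B\in\mathcal B(a)$ and $ka_k\to0$. Then $r_B(t)\le r_a(t):=\sum_k\log(1+a_k^2/t^2)$. For each $\gamma>0$, all but finitely many $k$ satisfy $a_k\le\gamma/k$. Hence
$$
\limsup_{t\to0}t\,r_a(t)\le\int_0^\infty\log(1+\gamma^2/v^2)\,dv=\pi\gamma ,
$$
and so $t\,r_a(t)\to0$. Take $t=C_0\lambda$ and $\eta^2=t\,r_a(t)$. The right side of (4) is at most $C\eta^2\{1+r_a(\eta)\}$, which tends to zero with $\lambda$.

Suppose that $B\in\mathcal B_q(R)$ and $q<1$. By (2), $r_B(t)\lesssim t^{-q}$. With $\eta^2=\lambda^{1-q}$, the bound is $C\eta^{2-q}=C\psi_q(\lambda)$.

Suppose that $q=1$. The inequality $t\log(1+s^2/t^2)\le\min\{4\sqrt{st},s^2/t\}$ shows that its left side sums to at most $Cs$ over any dyadic sequence of values of $t$. Hence $\sum_{t\in\mathcal T}t\,r_B(t)\le CR$, while $|\mathcal T|\asymp\log(1/\lambda)$. With $\eta^2=1/\log(1/\lambda)$, the bound is $C\eta=C\psi_1(\lambda)$.

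For Theorems 1 and 2, run the algorithm with $\widehat\Theta=\Theta$ and $\lambda=\mu$. Its output is the same for any two models sharing $\Theta$. The triangle inequality gives the upper bounds on $D_p$.

For Theorem 4, Assumption 1 and Lemma 1 place the eigenvalues of $\Theta$ in $[c,C]$. With probability at least $1-2e^{-p/2}$, all singular values of an $n\times p$ standard Gaussian matrix, $n\geq p$, lie within $2\sqrt p$ of $\sqrt n$ [5, Theorem II.13]. For $n\ge16p$, this implies $\|\widehat\Theta-\Theta\|_2\le C_1\sqrt{p/n}$, so Theorem 3 applies. ∎

**Proof of the lower bounds in Theorems 1, 2 and 4.** Suppose that $a_k\ge\gamma/k$ for all $k$, where $0<\gamma\le1$. Apply Proposition 2 with $m=3$ and $\theta=\gamma/4$. For $k\le2$, we have $s_k(B)\le\theta+2\theta^2\le3\theta/k$. For $k\ge3$, we have $s_k(B)\le s_{k-2}(B_0)\le6\theta^2/k$. The same holds for $B'$, so both matrices lie in $\mathcal B(a)$. This proves Theorem 1(ii).

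If $q>1$, the ball $\mathcal B_q(R)$ contains $\mathcal B((\gamma/k)_k)$ for small $\gamma$. Since always $D_p\le4\kappa^2$, Theorem 2 follows in this case.

If $q\le1$, we use the inequality $\|X+Y\|_{S_q}^q\le\|X\|_{S_q}^q+\|Y\|_{S_q}^q$ of [14]. Both matrices in Proposition 2 satisfy
$$
\|B\|_{S_q}^q\le m\theta^q+(2\theta^2)^q\sum_{k\le8\theta^2/\mu}k^{-q}\le m\theta^q+\begin{cases}8(1-q)^{-1}\theta^2\mu^{q-1},&q<1,\\ 2\theta^2\{1+\log(1/\mu)\},&q=1.\end{cases}
$$
Choose $\theta^2=\gamma\mu^{1-q}$ if $q<1$, and $\theta^2=\gamma/\log(1/\mu)$ if $q=1$. Let $m=\lfloor\gamma\theta^{-q}\rfloor$. For a small fixed $\gamma$ and all small $\mu$, the hypotheses of Proposition 2 hold and the last display is at most $R$. Therefore
$$
\|B-B'\|_F^2\ge m\theta^2\gtrsim\theta^{2-q}\asymp\psi_q(\mu).
$$
This completes the proof of Theorem 2.

Finally, the data have the same law under these two models, and every matrix is at distance at least $\|B-B'\|_F/2$ from one of $B$ and $B'$. This gives the converse in Theorem 4. ∎

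## Supplement: Auxiliary lemmas

**Lemma 1.** *If $N$ is strictly triangular and $\|N\|_F\le b$, then the eigenvalues of $(I-N)^\top(I-N)$ lie in $[e^{-1-b^2},(1+b)^2]$.*

*Proof.* The eigenvalues $\xi_i$ have product $1$ and sum $p+\|N\|_F^2$. Thus $\sum_i(\xi_i-1-\log\xi_i)\le b^2$. Each summand is nonnegative, so $\log\xi_i\ge-1-b^2$. The upper bound follows from $\|I-N\|_2\le1+b$. ∎

**Lemma 2.** *Let $N$ be strictly triangular. Split its singular value decomposition as $N_1+N_2$, where $N_1$ contains the singular values greater than $t$. Then*
$$
\sum_i|(N_2)_{ii}|\le4t\,r_N(t).
$$

*Proof.* Choose a diagonal matrix $P$ with entries $\pm1$ such that $\operatorname{tr}(PN_2)=\sum_i|(N_2)_{ii}|$. For complex $z$ with $|z|\le1/(2t)$, we have $\|zPN_2\|_2\le1/2$. Hence
$$
g(z)=\operatorname{tr}\log(I+zPN_2)
$$
is analytic on a neighborhood of this disc, with $g(0)=0$ and $g'(0)=\operatorname{tr}(PN_2)$.

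Since $PN$ is strictly triangular, $\det(I+zPN)=1$. Therefore
$$
e^{-g(z)}=\det\{I+z(I+zPN_2)^{-1}PN_1\}.
$$
Weyl's inequality $|\det(I+X)|\le\prod_k\{1+s_k(X)\}$ gives
$$
-\operatorname{Re}g(z)\le\sum_{k:\,s_k(N)>t}\log\{1+s_k(N)/t\}\le r_N(t).
$$
On the circle $|z|=1/(2t)$, the function $r_N(t)+\operatorname{Re}g(z)$ is thus nonnegative, and its mean is $r_N(t)$. Its first Fourier coefficient is $g'(0)/(4t)$, whose modulus cannot exceed the mean. ∎

**Lemma 3.** *Let $N$ be block lower triangular with zero diagonal blocks, and let $\eta>0$. The blocks can be merged into $J\le1+3r_N(\eta)$ consecutive layers such that $\|N_{SS}\|_F\le\eta$ for each layer $S$.*

*Proof.* Suppose that $W=\begin{pmatrix}A&0\\X&D\end{pmatrix}$. Taking a Schur complement gives
$$
\det(I+WW^\top)=\det(I+AA^\top)\det\{I+DD^\top+X(I+A^\top A)^{-1}X^\top\}.
$$
After rescaling, this shows that $r_W(\eta)\ge r_A(\eta)+r_D(\eta)$. By induction, $r_N(\eta)$ is at least the sum of the effective ranks of the diagonal blocks in any partition into consecutive intervals.

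Form the layers greedily, making each as long as possible subject to $\|N_{SS}\|_F\le\eta$. A single block is always admissible. The union $S$ of two successive layers then has $\|N_{SS}\|_F>\eta$, and so
$$
r_{N_{SS}}(\eta)\ge\log(1+\|N_{SS}\|_F^2/\eta^2)\ge\log2.
$$
Pairing the layers gives $\lfloor J/2\rfloor\log2\le r_N(\eta)$, which proves the claim. ∎

The last lemma is a standard type of Cholesky perturbation bound; compare [16].

**Lemma 4.** *If $T$ and $T_*$ are lower triangular with positive diagonal, then*
$$
\|T-T_*\|_F\le\|T^{-1}\|_2\,\|T_*^{-1}\|_2\,\|T_*\|_2\,\|T^\top T-T_*^\top T_*\|_F .
$$

*Proof.* The matrix $W=TT_*^{-1}$ is lower triangular with positive diagonal, and $W^{-\top}$ is upper triangular. Since $|v-1|\le|v-1/v|$ for $v>0$,
$$
\|W-I\|_F\le\|W-W^{-\top}\|_F=\|T^{-\top}(T^\top T-T_*^\top T_*)T_*^{-1}\|_F.
$$
Now use $T-T_*=(W-I)T_*$. ∎

## Supplement: Proof of Propositions 1 and 2

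**Proof of Proposition 1.** Let $\mathcal P(X)$ be the strictly lower triangular part of $X$ in the ordering $\pi$. The theorems of Matsaev and of Gohberg and Krein [9, Chapter III] give
$$
s_k(\mathcal P(X))\le C\|X\|_*/k,\qquad\|\mathcal P(X)\|_{S_q}\le C_q\|X\|_{S_q}\quad(1<q<\infty),
$$
with constants independent of the dimension.

Put $H=\Omega^{-1/2}\Theta\Omega^{-1/2}$. Its eigenvalues lie in $[c,C]$ by Lemma 1, and $\|H-I\|_{S_q}\le C\|B\|_{S_q}$ for $q\ge1$ by (1). Write $H=G^\top G$, with $G$ lower triangular in $\pi$ and with positive diagonal. Since $G-G^{-\top}=G^{-\top}(H-I)$ and $G^{-\top}$ is upper triangular,
$$
B^\pi=-\Omega^{-1/2}\operatorname{diag}(G)^{-1}\,\mathcal P\{G^{-\top}(H-I)\}\,\Omega^{1/2}.
$$
The diagonal entries of $G$ are its eigenvalues, so they are bounded below by its least singular value. The first two bounds follow.

Off the diagonal, $\Theta-\Omega^\pi$ equals $L$. Its $i$-th diagonal entry is $L_{iS}(\Theta_{SS})^{-1}L_{Si}$, where $S$ is the set of nodes after $i$ in $\pi$. This lies in $[0,Cp\mu^2]$, which gives the third bound. ∎

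**Proof of Proposition 2.** Take
$$
h_1=h_m=\lceil8\theta^2/\mu\rceil,\qquad h_2=h_{m-1}=\lceil8/\mu\rceil,\qquad h_j=\lceil8\theta/\mu\rceil\ \text{ otherwise}.
$$
The sizes sum to at most $m+(16\theta^2+16+8m\theta)/\mu\le30/\mu$. They are unchanged by reversal, so it suffices to examine the forward model.

The edges between groups form $B_1=\theta\sum_{j<m}u_{j+1}u_j^\top$, which has the stated singular values. In the reversed model they form $B_1^\top$. Hence $\|B-B'\|_F^2\ge2(m-1)\theta^2\ge m\theta^2$.

The edges inside $V_1$ form $B_0=\operatorname{diag}(b_i)A$, where $A$ is the $h_1\times h_1$ strictly lower triangular matrix of ones. The matrix $A$ has rank $h_1-1\le8\theta^2/\mu$, and its nonzero singular values are
$$
s_k(A)=\Big\{2\sin\frac{(2k-1)\pi}{4h_1-2}\Big\}^{-1}\le\frac{h_1}{k},\qquad1\le k<h_1.
$$
Since $b_i\le\rho/h_1$ and $\rho\le2\theta^2$, we obtain $s_k(B_0)\le2\theta^2/k$.

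It remains to check the two assumptions. The matrix $\Omega$ is diagonal with entries in $[1/2,1]$, and $\|B\|_F^2\le m\theta^2+\rho^2\le1$. This gives Assumption 1. Since $h_j\ge8\theta^2/\mu$ and $h_jh_{j+1}\ge64\theta^2/\mu^2$, every entry of $B$ and every squared column norm of $B$ is at most $\mu/4$. By (1), $\|L\|_{\max}\le3\mu/4$, which gives Assumption 2. ∎
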